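\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title[The sharp sparsity threshold for imputation]{The sharp sparsity threshold for imputing $N^{2/q}$ randomly missing values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A time series of length $N$ has lost a uniformly random set of $\lceil N^{2/q}\rceil$ values, where $q>2$ is fixed. How many frequencies can be allowed if every such series is to be determined by what remains? Burstein, Iosevich, Mayeli and Nathan give a sufficient condition based on Bourgain's $\Lambda_q$ theorem. We find the threshold, up to $o(N)$, with no arithmetic restriction on $N$. It is an explicit function of the divisors of $N$: the random set behaves like the worst set of only $\lfloor q/(q-2)\rfloor$ points. At the threshold we construct two signals with the same observed values. They exist with probability tending to one, or bounded away from zero when $q/(q-2)$ is an integer. At any fixed proportion of $N$ below the threshold, with probability tending to one, all signals are recovered stably by minimizing the $L^r$ quasi-norm of the Fourier transform. The small exponent $r$ and the stability constant are independent of $N$, but are not explicit.
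\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

Let $f:\Z_N\to\C$ be a time series whose values on a set $M\subset\Z_N$ have been lost. If $\widehat f$ is sparse, one hopes to restore them. Burstein, Iosevich, Mayeli and Nathan (\cite{BIMN}) prove several results of this kind. Their Theorem 1.27, which goes back to Iosevich and Mayeli (\cite{IM}), concerns a uniformly random set $M$ of size $\lceil N^{2/q}\rceil$, $q>2$. It says that, with high probability, $f$ is the only signal consistent with the observations among those satisfying
\begin{equation}\label{eq:old}
|\supp\widehat f|<\frac{N}{2\,(C(q)/\varepsilon)^{\frac{2q}{q-2}}}.
\end{equation}
Here $C(q)$ comes from Bourgain's theorem (\cite{Bourgain}) and $\varepsilon=o_N(1)$ controls the failure probability.

We determine how far \eqref{eq:old} can be improved. Theorem \ref{thm:lower} gives an explicit sparsity at which every method fails. Theorems \ref{thm:uncertainty} and \ref{thm:imputation} show that recovery is possible, and stable, at every fixed proportion of $N$ below it.

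\subsection{Notation and Conventions}

We write $\chi_x(\omega)=\exp(-2\pi ix\omega/N)$ and
$$\widehat f=N^{-\frac12}\sum_{x\in\Z_N}f(x)\chi_x.$$
The norms $\|\cdot\|_p$ and $\|\cdot\|_{L^p(S)}$ use counting measure, and $\mu$ is the uniform probability measure. Unless we say otherwise, $q>2$ is fixed, $M$ is uniformly distributed among the subsets of $\Z_N$ of size $\lceil N^{2/q}\rceil$, and
$$\gamma=1-\frac2q,\qquad k=\left\lfloor\frac1\gamma\right\rfloor=\left\lfloor\frac q{q-2}\right\rfloor .$$
A quantity is $o_N(1)$ if it tends to zero as $N\to\infty$ with the other parameters fixed. All our statements are uniform in the signal, which may be chosen after $M$ is known.

\subsection{The threshold and $L^r$-minimization}

The answer involves the following arithmetic quantity.

\begin{definition}
For integers $N\ge2$ and $n\ge1$, let
$$\theta_N(n)=\min\left\{\frac1d\left(1-\frac{j-1}{\ell}\right):\ \ell\text{ prime},\ \ d\ell\mid N,\ \ 1\le j\le\ell,\ \ dj\le n\right\}.$$
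\end{definition}

It describes the uncertainty principle for signals with at most $n$ nonzero values. This is known from the work of Tao (\cite{Tao}), Meshulam (\cite{Meshulam}), and Delvaux and Van Barel (\cite{DVB}). The Appendix derives the form we need from Tao's theorem.

\begin{theorem}[\cite{Tao,Meshulam,DVB}]\label{thm:known}
The minimum of $|\supp\widehat h|$ over all nonzero $h:\Z_N\to\C$ with $|\supp h|\le n$ is $\theta_N(n)N$.
\end{theorem}

We begin with the obstruction.

\begin{theorem}\label{thm:lower}
Consider the event that two distinct signals, each having at most $\lceil\theta_N(k)N/2\rceil$ nonzero Fourier coefficients, agree outside $M$. Its probability is $1-o_N(1)$ if $q/(q-2)$ is not an integer, and at least $(k^2+1)^{-1}-o_N(1)$ otherwise.
\end{theorem}

The example uses at most $k$ of the missing values. Our main result says that using all $\lceil N^{2/q}\rceil$ of them gains nothing, even if the Fourier transform is only asked to be small rather than zero.

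\begin{theorem}\label{thm:uncertainty}
For every $q>2$ and $\kappa>0$ there is $\eta=\eta(q,\kappa)>0$ such that, with probability $1-o_N(1)$, every nonzero $h$ supported in $M$ satisfies
\begin{equation}\label{eq:main}
\left|\left\{\omega\in\Z_N:\ |\widehat h(\omega)|>\eta\,\|\widehat h\|_{L^2(\mu)}\right\}\right|\ge(\theta_N(k)-\kappa)N .
\end{equation}
\end{theorem}

As a consequence, Logan's method reaches the threshold once the exponent $1$ is replaced by a small fixed exponent.

\begin{theorem}\label{thm:imputation}
For every $q>2$ and $\kappa>0$ there are $r\in(0,1)$ and $C$, depending only on $q$ and $\kappa$, such that the following holds with probability $1-o_N(1)$. Let $f:\Z_N\to\C$, and let $g$ minimize
$$\sum_{\omega\in\Z_N}|\widehat u(\omega)|^r\quad\text{among all $u$ with $u=f$ on $M^c$}.$$
Then for every $S\subset\Z_N$ with $|S|\le\left(\frac12\theta_N(k)-\kappa\right)N$,
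\begin{equation}\label{eq:stable}
\|f-g\|_2\le C N^{-\frac12}\|\widehat f\|_{L^1(S^c)}.
\end{equation}
In particular, $g=f$ if $\widehat f$ is supported in $S$. Under the concentration hypothesis $\|\widehat f\|_{L^1(S^c)}\le\frac\epsilon N\|\widehat f\|_1$ of \cite{BIMN},
\begin{equation}\label{eq:mae}
\frac1{|M|}\sum_{x\in M}|f(x)-g(x)|\le\frac{C\epsilon}{\sqrt{|M|}}\cdot\frac1N\sum_{x\in\Z_N}|f(x)|.
\end{equation}
\end{theorem}

Thus the largest sparsity that can be recovered with probability $1-o_N(1)$ is
$$\left(\tfrac12\theta_N(k)+o_N(1)\right)N .$$

\begin{remark}
The proof uses compactness and gives no explicit values for $\eta$, $r$ or $C$. The minimization problem is not convex, and we make no claim about its running time. In general $r=1$ will not do. If $N$ is prime and $h$ is the indicator of two missing points, then $|\widehat h|$ is a rearrangement of $2N^{-1/2}|\cos(\pi\omega/N)|$. Hence a set $S$ of $(\frac13+o_N(1))N$ frequencies carries more than half of $\|\widehat h\|_1$. If $\widehat f=1_S\widehat h$, then $L^1$-minimization prefers $f-h$ to $f$, although the threshold is $(\frac12-o_N(1))N$.
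\end{remark}

\begin{remark}
A power saving in the size of $M$ is necessary for \eqref{eq:stable}. A random set of size $N^{1-o_N(1)}$ contains $n+1$ consecutive points with probability $1-o_N(1)$, for each fixed $n$, by the argument of Subsection \ref{sub:lower}. Let $f$ take the values $\binom n0,\dots,\binom nn$ there and vanish elsewhere. Fix $0<c<\frac12$. For $cN<|\omega|\le N/2$,
$$N^{\frac12}|\widehat f(\omega)|\le\sqrt{n+1}\,\cos^n(\pi c)\,\|f\|_2 .$$
The observed values of $f$ are those of the zero signal. So no method satisfies \eqref{eq:stable} at linear sparsity with bounded $C$ for such sets. We do not determine the threshold for uniqueness alone in this denser range.
\end{remark}

\begin{remark}\label{rem:general}
The proofs of Theorems \ref{thm:uncertainty} and \ref{thm:imputation} use only that
\begin{equation}\label{eq:spread}
\Pr(A\subset M)\le p^{|A|}\quad\text{for all }A\subset\Z_N,\qquad p=2N^{-\gamma}.
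\end{equation}
They therefore also cover values that are lost independently with probability $N^{-\gamma}$. Theorems \ref{thm:lower}--\ref{thm:imputation} hold on $\Z_N^d$ for fixed $d$, with $N^d$ in place of $N$. Indeed, cyclicity is used only to see that the number of elements of order at most $\log N$ is bounded by a power of $\log N$.
\end{remark}

\subsubsection{Connections with earlier work}

Burstein, Iosevich and Krause (\cite{BIK1}) prove Bourgain's inequality with a constant depending only on $q$ and failure probability at most $1/N$. This removes $\varepsilon$ from \eqref{eq:old} and gives sparsity $c(q)N$, with a constant that does not reflect the arithmetic of $N$. Restricted isometry estimates, such as those of \cite{BIK2}, allow far more missing values but give sparsity $o(N)$. Cosets that escape a random sample have served as obstructions since Cand\`es, Romberg and Tao (\cite{CRT}), and Theorem \ref{thm:lower} is an elementary refinement of that idea. The work lies in showing that there is no other obstruction.

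For prime $N$, uniqueness holds whenever $|M|+2|S|\le N$ by \cite{Tao}, and there are algebraic results for prime powers (\cite{ACM}). These do not provide a stability constant independent of $N$. As far as we know, Theorem \ref{thm:uncertainty} is new for prime $N$ as well. For Gaussian measurements, recovery thresholds for $L^r$-minimization were studied by Wang, Xu and Tang (\cite{WXT}).

On the circle, a nonzero function whose spectrum is a $\Lambda_q$ set cannot vanish on a set of positive measure. See Miheev (\cite{Miheev}), Hare (\cite{Hare}) for other compact groups, and Nazarov (\cite{Nazarov}) for quantitative results on lacunary series. In finite groups, however, a $\Lambda_q$ bound does not imply \eqref{eq:main}. For an odd prime $\ell$, the hyperbola $\{(x,1/x):x\ne0\}\subset\Z_\ell^2$ has $\Lambda_4$ constant at most $3^{1/4}$. Yet the Sali\'e sum
$$\sum_{x\neq0}\left(\frac x\ell\right)e^{2\pi i(ax+b/x)/\ell}$$
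vanishes whenever $ab$ is a nonresidue, as the substitution $x\mapsto b/(ax)$ shows. This accounts for about half of all frequencies, while $\theta_{\ell^2}(2)\to1$.

To exclude such behavior inside a random set, we prove a central limit estimate that holds for all coefficient sequences with small entries at once (Lemma \ref{lem:clt}). It uses the products $\prod(1+iX)$ of Salem and Zygmund (\cite{SZ}), an entropy count in the spirit of \cite{Bourgain}, and random subsampling as in Maurey's empirical method. The translation argument of Amrein and Berthier (\cite{AB}), also used in \cite{Nazarov}, then handles infinitely many large coefficients.

\subsection{Examples}

One always has $1/k\le\theta_N(k)\le1$. The left equality holds if $k\mid N$. If the least prime factor $\ell$ of $N$ is at least $k$, then $\theta_N(k)=1-(k-1)/\ell$. The table gives the limiting threshold divided by $N$. Its last row covers monthly data collected over whole years.

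\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $q>4$ & $3<q\le4$ & $8/3<q\le3$ & $5/2<q\le8/3$\\ \hline
$N$ prime & $1/2$ & $1/2$ & $1/2$ & $1/2$\\ \hline
$N=3^n$ & $1/2$ & $1/3$ & $1/6$ & $1/6$\\ \hline
$N=2^n$ & $1/2$ & $1/4$ & $1/4$ & $1/8$\\ \hline
$12\mid N$ & $1/2$ & $1/4$ & $1/6$ & $1/8$\\ \hline
\end{tabular}
\end{center}

\section{Proofs of theorems}

A \emph{polynomial on $A$} is a function $F=\sum_{x\in A}a_x\chi_x$. We put
$$\|F\|=\|F\|_{L^2(\mu)}=\|a\|_2,\qquad \|F\|_W=\|a\|_1,\qquad F_Q=\sum_{x\in Q}a_x\chi_x .$$
The norm $\|\cdot\|_W$ is submultiplicative. For $U:\Z_N\to\C$ we write $U^\vee(x)=\int U\chi_x\,d\mu$, so that $\sum_x|U^\vee(x)|^2=\|U\|^2$. Throughout, $N$ is large.

\subsection{Proof of Theorem \ref{thm:lower}}\label{sub:lower}

Let $h$ attain the minimum in Theorem \ref{thm:known} with $n=k$, and let $A=\supp h$. A translate of $A$ meets $A+t$ for at most $k^2$ values of $t$, so we can choose at least $N/k^2$ disjoint translates. Let $Y$ count those contained in $M$. Then
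$$\E Y\ge(1-o_N(1))\,k^{-2}N^{1-k\gamma}.$$
For two disjoint sets, the events of being contained in $M$ are negatively correlated. Hence $\E Y^2\le\E Y+(\E Y)^2$, and
$$\Pr(Y>0)\ge\frac{\E Y}{1+\E Y}.$$
This is $1-o_N(1)$ if $k\gamma<1$, and at least $(k^2+1)^{-1}-o_N(1)$ if $k\gamma=1$.

If $Y>0$, translate $h$ so that it is supported in $M$. Split $\supp\widehat h$ into sets $S_1,S_2$ of size at most $\lceil\theta_N(k)N/2\rceil$, and put $\widehat f_1=1_{S_1}\widehat h$ and $\widehat f_2=-1_{S_2}\widehat h$. Then $f_1-f_2=h$ is nonzero and vanishes outside $M$. \qed

\subsection{Proof of Theorem \ref{thm:uncertainty}}

We first isolate three properties of the random set. The rest of the proof uses nothing else about it.

Let $\mathcal R_n$ be the class of functions
$$U=\chi_t\prod_j(1+i\re P_j),$$
where $t\in\Z_N$ and the $P_j$ are polynomials on $\Z_N$ with at most $n$ terms in total and $\sum_j\|P_j\|_W^2\le\log\log N$. Such functions satisfy $|U|^2\le\log N$. The classes increase with $n$ and are closed under complex conjugation.

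\begin{lemma}\label{lem:good}
There is $K=K(q)\ge1$ such that, with probability $1-o_N(1)$, the following hold.
\begin{enumerate}
\item[(a)] Let $\Gamma\subset\Z_N$ with $1\le|\Gamma|\le\log N$. Join distinct $x,y$ if one of the four elements $\pm x\pm y$ lies in $\Gamma$. After deleting at most $K|\Gamma|$ points from $M$, all components of the graph induced on the rest of $M$ have at most $k$ points.
\item[(b)] There are no $k+1$ points of $M$ all of whose differences have order at most $\log N$.
\item[(c)] For every $n\ge1$ and $U\in\mathcal R_n$ there is $E\subset M$ with $|E|\le Kn$ and
$$\sum_{x\in M\setminus E}\left(|U^\vee(x)|^2+|U^\vee(-x)|^2\right)\le N^{-\gamma/5}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
We use \eqref{eq:spread}. Put $\beta=(k+1)\gamma-1>0$.

(a) If $|\Gamma|=L$, the graph on $\Z_N$ has degree at most $4L$. It therefore has at most $N(4kL)^k$ connected sets of size $k+1$, and $N(4kL)^kp^{k+1}\le N^{-\beta/2}$. The probability that $M$ contains $\lceil4L/\beta\rceil$ disjoint such sets, for some $\Gamma$ of size $L$, is at most $N^LN^{-2L}$. Sum over $L$. Outside this event, delete a maximal disjoint family of such sets from $M$.

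(b) At most $(\log N)^2$ elements have order at most $\log N$. So the failure probability is at most $N(\log N)^{2k}p^{k+1}=o_N(1)$.

(c) We may assume $n\le N$. Put $\delta_n=N^{-\gamma/8}n^{-1/2}$. Round the real and imaginary parts of the coefficients of the $P_j$ toward zero to multiples of $N^{-3}$. This changes $U$ uniformly by at most $2nN^{-3}\sqrt{\log N}\le\delta_n/2$. A rounded function is specified by $t$ and, for each term, its frequency, its coefficient, and whether it starts a new factor. So there are at most $N(2N\cdot N^7)^n\le N^{10n}$ rounded functions.

For each of them, Parseval's identity shows that $D=\{x:|U^\vee(x)|\ge\delta_n/2\}$ has at most $4nN^{\gamma/4}\log N$ elements. With $K_0=\lceil22/\gamma\rceil$,
$$\Pr(|M\cap D|\ge K_0n)\le\left(\frac{e|D|p}{K_0n}\right)^{K_0n}\le N^{-\gamma K_0n/2}\le N^{-11n}.$$
Thus, with probability $1-o_N(1)$, for all $n\le N$ and $U\in\mathcal R_n$, fewer than $K_0n$ points of $M$ have $|U^\vee(x)|\ge\delta_n$.

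Now let $U\in\mathcal R_n$ and $K_0n<j\le|M|$. Since $U\in\mathcal R_{\lfloor j/K_0\rfloor}$, the $j$th largest value of $|U^\vee|^2$ on $M$ is at most $2K_0N^{-\gamma/4}/j$. These values sum to at most $2K_0N^{-\gamma/4}\log N$. Applying the same bound to $\overline U$ proves (c).
\end{proof}

Call $M$ \emph{good} if it has properties (a), (b) and (c). The next lemma says that a polynomial on a good set, all of whose coefficients are small, behaves like a sum of conditionally independent pieces with at most $k$ terms each.

\begin{lemma}\label{lem:clt}
Let $N\to\infty$ along a sequence. For each $N$, let $F=\sum a_x\chi_x$ be a polynomial on a good set $M$, with $\|F\|\le1$ and $\lambda=\max|a_x|\to0$. Then there are families $\mathcal Q$ of disjoint subsets of $M$, each subset having at most $k$ points, such that
\begin{equation}\label{eq:approx}
\Big\|F-\sum_{Q\in\mathcal Q}F_Q\Big\|\to0
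\end{equation}
and, for every fixed $\tau\in\C$, with $X_Q=\re(\tau F_Q)$,
\begin{equation}\label{eq:product}
\max_{t\in\Z_N}\Big|\int\chi_t\Big(\prod_{Q\in\mathcal Q}(1+iX_Q)-1\Big)d\mu\Big|\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $R\ge1$ and an integer $B\ge2$. Constants implied by $\lesssim$ depend only on $q$ and $R$. We construct $\mathcal Q$ so that the quantities in \eqref{eq:approx} and \eqref{eq:product} are $\lesssim B^{-1/2}+o_N(1)$, uniformly for $|\tau|\le R$. This suffices: take $B$ large in terms of $R$, and then let $R\to\infty$ slowly along the sequence. Put
$$\rho=B^{-B},\qquad L=\left\lceil\rho^{-2}e^{kR^2/\rho}\right\rceil,$$
and fix $j_*$ with $B^{j_*}\ge8KL^2$.

\smallskip
\emph{Step 1: blocks and clusters.} Rank the points of $M$ by decreasing $|a_x|$, and call $|a_x|^2$ the mass of $x$. Let $n_0=B^j$, where $j_*\le j<j_*+B$, and let $n_b=\rho^{-b}n_0$. The $B$ choices of $j$ give disjoint sets of ranks $\bigcup_{b\ge1}(n_{b-1},Bn_{b-1}]$. Choose $j$ so that this set has mass at most $1/B$, and discard it. Discard also the first $n_0$ points, whose mass is at most $n_0\lambda^2=o_N(1)$.

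Let $A_b$ consist of the points with rank in $(Bn_{b-1},n_b]$, and let $w_b$ be the mass of all ranks in $(n_{b-1},n_b]$. At most $\log N$ of the blocks $A_b$ are nonempty, and we consider only those. We have $\sum w_b\le1$ and, by monotonicity,
\begin{equation}\label{eq:alpha}
|a_x|^2\le\alpha_b^2:=\frac{2w_b}{Bn_{b-1}}\qquad(x\in A_b).
\end{equation}

Let $\nu_b(t)$ count the representations $t=\pm x\pm y$ with distinct $x,y\in A_b$, taking order and signs into account. Let $\Gamma_b$ consist of $L$ elements at which $\nu_b$ is largest. Delete from $A_b$ the at most $KL$ points given by (a) for $\Gamma_b$. By \eqref{eq:alpha}, the mass deleted from all blocks is at most $2KL/(Bn_0)\le1/B$. Let $A_b'$ be what remains, and let $\mathcal Q_b$ be the family of its components, which we call clusters. The family $\mathcal Q=\bigcup_b\mathcal Q_b$ gives the required bound in \eqref{eq:approx}.

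A point occurs in at most $8L$ representations of elements of $\Gamma_b$, so
$$\sum_{t\in\Gamma_b}\nu_b(t)\le8KL^2+4kn_b\le5kn_b .$$
Hence $\nu_b\le5kn_b/L$ outside $\Gamma_b$. Points in different clusters never represent an element of $\Gamma_b$. Therefore, for every $t$,
\begin{equation}\label{eq:reps}
\#\{t=\pm x\pm y:\ x,y\in A_b'\text{ in different clusters}\}\le5kn_b/L .
\end{equation}

\smallskip
\emph{Step 2: telescoping.} Fix $|\tau|\le R$ and $t\in\Z_N$. We have $\|\tau F_Q\|_W^2\le kR^2\|F_Q\|^2$. So every product of factors $1+isX_Q$ over distinct clusters, with $0\le s\le1$, is bounded by $e^{kR^2/2}$. For real $y$,
\begin{equation}\label{eq:log}
\log(1+iy)=iy+\tfrac12y^2+O(|y|^3).
\end{equation}
It follows that $T_b(s)=\prod_{Q\in\mathcal Q_b}(1+isX_Q)$ satisfies
\begin{equation}\label{eq:Tb}
\|T_b(s)-1\|\lesssim\Big\|\sum_{Q\in\mathcal Q_b}X_Q\Big\|+\sum_{Q\in\mathcal Q_b}\|X_Q\|_\infty^2\lesssim\sqrt{w_b}.
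\end{equation}

Put $U_0=\chi_t$ and $U_b=U_{b-1}T_b(1)$. Then $U_b\in\mathcal R_{n_b}$, and the integral in \eqref{eq:product} equals $\sum_b\int(U_b-U_{b-1})\,d\mu$. A superscript $Q$ on a product will mean that the factor belonging to $Q$ is omitted. Differentiating in $s$ gives
$$\int(U_b-U_{b-1})\,d\mu=iI_b+i\int_0^1J_b(s)\,ds,$$
where
$$I_b=\sum_{Q\in\mathcal Q_b}\int U_{b-1}X_Q\,d\mu,\qquad J_b(s)=\sum_{Q\in\mathcal Q_b}\int U_{b-1}\big(T_b^Q(s)-1\big)X_Q\,d\mu .$$
In both we shall expand $X_Q=\frac12\sum_{x\in Q}(\tau a_x\chi_x+\overline{\tau a_x}\chi_{-x})$.

\smallskip
\emph{Step 3: the terms $I_b$.} Write $U_{b-1}=U_0+\sum_{1\le c<b}(U_c-U_{c-1})$. The total contribution of $U_0$, over all $b$, is $\lesssim\lambda$. By \eqref{eq:Tb}, $\|U_c-U_{c-1}\|\lesssim\sqrt{w_c}$. Apply (c) to $U_c$ and $U_{c-1}$. The two exceptional sets together have at most $2Kn_c$ points. Using Cauchy--Schwarz on their union and on its complement, we bound the contribution of $U_c-U_{c-1}$ to $I_b$ by a constant times
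$$\alpha_b\sqrt{n_c}\sqrt{w_c}+N^{-\gamma/10}\lesssim B^{-(b-c)/2}\sqrt{w_bw_c}+N^{-\gamma/10}.$$
Summing over $c<b$, we obtain $\sum_b|I_b|\lesssim B^{-1/2}+o_N(1)$.

\smallskip
\emph{Step 4: the terms $J_b(s)$.} Fix $b$, $s$ and a sign $\sigma=\pm1$. Write $U=U_{b-1}$ and $T=T_b(s)$. For $x\in Q\in\mathcal Q_b$ put
$$v_x=\big(U(T^Q-1)\big)^\vee(\sigma x).$$
Since $\sum w_b\le1$, the lemma will follow from
\begin{equation}\label{eq:goal}
\sum_{x\in A_b'}|a_x||v_x|\lesssim B^{-1/2}w_b+N^{-\gamma/10}.
\end{equation}
Parseval's identity, \eqref{eq:Tb} and the bound $\|T^Q-T\|_\infty\lesssim\|F_Q\|$ give $\|v\|_2\lesssim\sqrt{w_b}$.

The product $T$ has too many terms for (c) to be useful, so we replace it by a shorter one. Let $\xi_Q$, $Q\in\mathcal Q_b$, be independent Bernoulli variables of mean $\rho$, and put
$$\widetilde T=\prod_{Q\in\mathcal Q_b}\big(1+is\rho^{-1}\xi_QX_Q\big),\qquad \widetilde v_x=\big(U(\widetilde T^Q-1)\big)^\vee(\sigma x)\quad(x\in Q).$$
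Then $\E\widetilde v_x=v_x$, and $\E|\widetilde T|^2\le e^{kR^2/\rho}$ pointwise.

The Efron--Stein inequality (\cite[Theorem 3.1]{BLM}) bounds the variance of a function of independent variables by the sum of its expected variances in the separate variables. Since $\widetilde v_x$ is affine in each $\xi_{Q'}$, it gives
$$\E|\widetilde v_x-v_x|^2\le\frac1\rho\sum_{Q'\ne Q}\E\big|(U\widetilde T^{Q,Q'}X_{Q'})^\vee(\sigma x)\big|^2 .$$
The event $\xi_Q=\xi_{Q'}=0$ has probability at least $1/4$ and is independent of $\widetilde T^{Q,Q'}$, and on this event $\widetilde T^{Q,Q'}=\widetilde T$. So we may replace $\widetilde T^{Q,Q'}$ by $\widetilde T$ at the cost of a factor $4$. Expanding $X_{Q'}$ and using \eqref{eq:alpha},
$$\E|\widetilde v_x-v_x|^2\lesssim\frac{\alpha_b^2}\rho\sum_{y\in A_b'\setminus Q}\ \sum_{\pm}\E\big|(U\widetilde T)^\vee(\sigma x\pm y)\big|^2 .$$
Sum over $x$. By \eqref{eq:reps}, Parseval's identity and the choice of $L$,
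$$\E\|\widetilde v-v\|_2^2\lesssim\frac{\alpha_b^2}\rho\cdot\frac{n_b}L\cdot e^{kR^2/\rho}\le\frac{2w_b}B .$$

The clusters with $\xi_Q=1$ contain on average at most $\rho n_b=n_{b-1}$ points. By Markov's inequality, we can fix an outcome in which they contain at most $3n_{b-1}$ points and $\|\widetilde v-v\|_2^2\lesssim w_b/B$. For large $N$ we have $kR^2/\rho^2\le\log\log N$, and so $U\widetilde T\in\mathcal R_{4n_{b-1}}$.

Let $E$ be the union of the selected clusters and of the sets given by (c) for $U$ and $U\widetilde T$. Then $|E|\lesssim n_{b-1}$. For $x\in A_b'\setminus E$ we have $\widetilde v_x=(U\widetilde T-U)^\vee(\sigma x)$, and these numbers have $\ell^2$ norm at most $2N^{-\gamma/10}$. Consequently
$$\sum_{x\in A_b'}|a_x||v_x|\le\alpha_b|E|^{1/2}\|v\|_2+\sqrt{w_b}\left(\|\widetilde v-v\|_2+2N^{-\gamma/10}\right).$$
Since $\alpha_b^2|E|\lesssim w_b/B$, this proves \eqref{eq:goal}.
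\end{proof}

We now prove the theorem. A \emph{bad sequence} consists of integers $N\to\infty$, good sets $M_N$, and polynomials $F_N$ on $M_N$ with $\|F_N\|=1$, such that
$$1-\theta_N(k)\to z,\qquad \mu\{|F_N|\le\eta_N\}\ge z'$$
for some fixed $z'>z$ and some $\eta_N\to0$. Fix $\kappa$. If, for each $\eta>0$, inequality \eqref{eq:main} failed on some good set for arbitrarily large $N$, we could extract a bad sequence with $F_N=N^{1/2}\widehat h/\|h\|_2$. By Lemma \ref{lem:good}, it is therefore enough to show that bad sequences do not exist.

Given one, write $F_N=\sum_na_{N,n}\chi_{x_{N,n}}$ with $|a_{N,n}|$ decreasing in $n$, padding the coefficients with zeros. Passing to a subsequence, assume $a_{N,n}\to a_n$ for every $n$. Put
$$\mathcal N=\{n:a_n\ne0\},\qquad m=1-\sum_n|a_n|^2\ge0 .$$
Passing to a further subsequence, assume that each relation $\sum_{n\in\mathcal N}c_nx_{N,n}=0$, with finitely many nonzero integers $c_n$, either holds for all large $N$ or fails for all large $N$.

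Let $G$ be the abelian group with generators $x_n$, $n\in\mathcal N$, and with the relations that eventually hold. The $x_n$ are distinct. View them as characters $\chi_{x_n}$ of the compact dual group $\widehat G$, whose Haar probability measure we also denote by $\mu$. By Weyl's criterion, every finite subfamily of $(\chi_{x_{N,n}})_{n\in\mathcal N}$ converges in law to the corresponding subfamily of $(\chi_{x_n})$. If $m=0$, the coefficient vectors converge in $\ell^2$, so $F_N$ converges in law to $F_\infty=\sum a_n\chi_{x_n}$. In that case
\begin{equation}\label{eq:zeros}
\mu\{F_\infty=0\}\ge z'.
\end{equation}We rule out three cases in turn.

\medskip
\emph{Case 1: $m=0$ and $\mathcal N$ is finite.} Write $G=\Z^e\times G_0$ with $G_0$ finite. Then
$$F_\infty(y,\psi)=\sum_{c\in\Z^e}\exp(2\pi i\,c\cdot y)P_c(\psi),\qquad y\in\mathbb T^e,\ \psi\in\widehat{G_0}.$$
Choose $c$ with $P_c\not\equiv0$. A nonzero trigonometric polynomial on a torus vanishes only on a null set, so $\mu\{F_\infty=0\}\le\mu\{P_c=0\}$.

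Let $\mathcal N_c$ be the set of $n$ with $x_n\in\{c\}\times G_0$. For large $N$, the differences of the points $x_{N,n}$, $n\in\mathcal N_c$, have order dividing $|G_0|$. Hence $|\mathcal N_c|\le k$ by (b). The functions $|\sum_{n\in\mathcal N_c}a_n\chi_{x_{N,n}}|$ take values in a fixed finite set and converge in law to $|P_c|$. By Theorem \ref{thm:known}, each vanishes on a set of measure at most $1-\theta_N(k)$. Thus $\mu\{P_c=0\}\le z$, contradicting \eqref{eq:zeros}.

We record a consequence. For each $\kappa'>0$ there is $c_0>0$ such that, for large $N$, every polynomial $P$ with at most $k$ terms on a good set satisfies
\begin{equation}\label{eq:cluster}
\int_Z|P|^2d\mu\ge c_0\|P\|^2\qquad\text{whenever }\mu(Z)\ge1-\theta_N(k)+\kappa'.
\end{equation}
Otherwise Chebyshev's inequality would produce a bad sequence of the kind just excluded.

\medskip
\emph{Case 2: $m>0$.} Choose $j_N\to\infty$ so slowly that $\sum_{n\le j_N}|a_{N,n}-a_n|^2\to0$. Let $P_N$ be the sum of the first $j_N$ terms of $F_N$. The largest coefficient of $F_N-P_N$ tends to zero, and $\|F_N-P_N\|^2\to m$. Apply Lemma \ref{lem:clt} to $F_N-P_N$, and put
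$$\Sigma=\sum_Q|F_Q|^2,\qquad V_\tau=\sum_QX_Q^2,\qquad T=\prod_Q(1+iX_Q).$$

Fix $\tau$. We have $\|V_\tau\|_W\le k|\tau|^2$ and $\max_Q\|X_Q\|_\infty\to0$. By \eqref{eq:approx} and \eqref{eq:log},
$$\int e^{i\re(\tau F_N)}d\mu=\int e^{i\re(\tau P_N)-V_\tau/2}\,T\,d\mu+o_N(1).$$
We claim that $T$ can be replaced by $1$ here. Let $P_N^{(j)}$ be the sum of the first $j$ terms of $F_N$. Then
$$\big\|e^{i\re(\tau P_N^{(j)})-V_\tau/2}\big\|_W\le e^{j|\tau|+k|\tau|^2/2},$$
so \eqref{eq:product} justifies the replacement when $P_N^{(j)}$ stands in place of $P_N$ and $j$ is fixed. The claim follows because $T$ is bounded and $\limsup_N\|P_N-P_N^{(j)}\|\to0$ as $j\to\infty$. Therefore
\begin{equation}\label{eq:char}
\Big|\int e^{i\re(\tau F_N)}d\mu\Big|\le\int e^{-V_\tau/2}d\mu+o_N(1).
\end{equation}

Fix $\eta>0$ and average \eqref{eq:char} over $\tau=(g_1+ig_2)/\eta$, where $g_1,g_2$ are independent standard Gaussians. At each point of $\Z_N$, the map $\tau\mapsto V_\tau$ is a nonnegative quadratic form on $\mathbb R^2$ whose eigenvalues $\lambda_1,\lambda_2$ sum to $\Sigma$. Hence
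$$\E e^{-V_\tau/2}=(1+\lambda_1/\eta^2)^{-1/2}(1+\lambda_2/\eta^2)^{-1/2}\le(1+\Sigma/\eta^2)^{-1/2}.$$
By bounded convergence,
\begin{equation}\label{eq:smallball}
\int e^{-|F_N|^2/(2\eta^2)}d\mu\le\int(1+\Sigma/\eta^2)^{-1/2}d\mu+o_N(1).
\end{equation}
The left side is at least $z'-o_N(1)$.

Take $\kappa'=(z'-z)/2$ in \eqref{eq:cluster}, and let $Z=\{\Sigma<c_0m/2\}$. For large $N$ we have $\mu(Z)<1-\theta_N(k)+\kappa'$, since otherwise
$$\frac{c_0m}2\ge\int_Z\Sigma\,d\mu\ge c_0\sum_Q\|F_Q\|^2=c_0m+o_N(1).$$
Thus \eqref{eq:smallball} gives $z'\le z+\kappa'+\eta\sqrt{2/(c_0m)}$. This is false for small $\eta$.

\medskip
\emph{Case 3: $m=0$ and $\mathcal N$ is infinite.} We shall construct another bad sequence that falls under Case 2. Let $Z=\{F_\infty=0\}$.

The translates of $F_\infty$ span an infinite-dimensional space, since their closed span contains every $\chi_{x_n}$. The same holds for the translates by the elements of any neighborhood of the identity, because finitely many translates of that neighborhood cover $\widehat G$. By continuity of translation in $L^1(\widehat G)$, we can therefore choose $t_1,t_2,\dots$ so that the functions $F_\infty(\cdot+t_j)$ are linearly independent and
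$$\mu\big(Z\setminus(Z-t_j)\big)\le2^{-j-1}(z'-z).$$
By \eqref{eq:zeros}, every function in their span vanishes on a set of measure at least $z''=(z+z')/2$.

The coefficient vectors of these functions form an infinite-dimensional subspace of $\ell^2(\mathcal N)$. Given $j$, choose orthonormal vectors $b^1,\dots,b^j$ in this subspace successively, each vanishing at the finitely many coordinates where an earlier one exceeds $1/j$ in modulus. At each coordinate, at most one of them exceeds $1/j$. So $j^{-1/2}(b^1+\dots+b^j)$ is a unit vector whose entries have modulus at most $2j^{-1/2}$. Approximating it closely in $\ell^2$, we get a finitely supported unit vector $b$ with
$$\|b\|_\infty\le3j^{-1/2},\qquad \mu\Big\{\Big|\sum_nb_n\chi_{x_n}\Big|<\frac1j\Big\}\ge z''-\frac1j .$$
By convergence in law, for all large $N$ the polynomial $\sum_nb_n\chi_{x_{N,n}}$ on $M_N$ has modulus less than $1/j$ on a set of measure at least $z''-2/j$. Choose such an $N=N(j)$, increasing with $j$. Since $z''>z$, these polynomials form a bad sequence for large $j$. Their largest coefficients tend to zero, so this sequence has $m=1$, contradicting Case 2. \qed

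\subsection{Proof of Theorem \ref{thm:imputation}}

We may assume $\kappa\le\theta_N(k)/2$. Suppose that $M$ satisfies \eqref{eq:main}. Minimizers exist because the objective is continuous and coercive. Put $h=f-g$, $H=N^{1/2}\widehat h$ and $\Phi=N^{1/2}\widehat f$. Then $h$ is supported in $M$ and $\|H\|=\|h\|_2$. Minimality and the subadditivity of $|\cdot|^r$ give
$$\int|\Phi|^rd\mu\ge\int|\Phi-H|^rd\mu\ge\int_S(|\Phi|^r-|H|^r)\,d\mu+\int_{S^c}(|H|^r-|\Phi|^r)\,d\mu .$$
Rearranging and using Jensen's inequality,
$$\int|H|^rd\mu-2\int_S|H|^rd\mu\le2\Big(\int_{S^c}|\Phi|\,d\mu\Big)^r .$$
By \eqref{eq:main} and H\"older's inequality, the left side is at least
$$\left(\eta^r(\theta_N(k)-\kappa)-2\mu(S)^{1-r/2}\right)\|h\|_2^r .$$
As $r\to0$, the factor in parentheses tends to $\theta_N(k)-\kappa-2\mu(S)\ge\kappa$, uniformly in $N$ and $S$. Choose $r=r(q,\kappa)$ so that it is at least $\kappa/2$. This proves \eqref{eq:stable} with $C=(4/\kappa)^{1/r}$.

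Finally, \eqref{eq:mae} follows from \eqref{eq:stable} and the inequalities $\|\widehat f\|_1\le N^{1/2}\|f\|_1$ and $\|h\|_1\le|M|^{1/2}\|h\|_2$. \qed

\section{Appendix: Proof of Theorem \ref{thm:known}}

We use Tao's theorem (\cite{Tao}): if $\ell$ is prime, every nonzero $h:\Z_\ell\to\C$ satisfies $|\supp h|+|\supp\widehat h|\ge\ell+1$. The induction below is Meshulam's (\cite{Meshulam}).

\begin{proof}
Let $d,\ell,j$ attain the minimum defining $\theta_N(n)$, and take subgroups $H\subset H'$ of orders $d$ and $d\ell$. By linear algebra, there is a nonzero function on $H'/H$, supported on at most $j$ points, whose Fourier transform has at least $j-1$ zeros. Lift it to $H'$ and extend it by zero. The resulting $h$ has $|\supp h|\le dj\le n$ and
$$|\supp\widehat h|\le\frac N{d\ell}(\ell-j+1)=\theta_N(n)N .$$

For the lower bound, write $N=\ell_1\cdots\ell_t$ as a product of primes. We claim that for every nonzero $h$ there are integers $1\le j_a\le\ell_a$ with
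\begin{equation}\label{eq:mesh}
\prod_aj_a\le|\supp h|,\qquad\prod_a(\ell_a-j_a+1)\le|\supp\widehat h| .
\end{equation}
Let $H$ be a subgroup of order $\ell_1$, and let $j_1$ be the least nonzero number of points of $\supp h$ in a coset of $H$. For each character of $H$, choose an extension $\psi$ to the whole group and put
$$h_\psi(x+H)=\sum_{y\in x+H}h(y)\overline{\psi(y)}.$$
By Tao's theorem, at least $\ell_1-j_1+1$ of these functions are nonzero. Each is supported on at most $|\supp h|/j_1$ cosets. Up to normalization, their Fourier transforms are the restrictions of $\widehat h$ to distinct cosets of the annihilator of $H$. Induction on $t$, applied to the nonzero $h_\psi$ with the smallest Fourier support, gives \eqref{eq:mesh}.

Call an index $a$ partial if $1<j_a<\ell_a$. Suppose that two indices are partial, say $1$ and $2$ with $\ell_1\le\ell_2$. We replace $(j_1,j_2)$ by a pair with fewer partial indices, increasing neither product in \eqref{eq:mesh}.
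\begin{itemize}
\item If $j_1j_2\le\ell_1$, use $(j_1j_2,1)$. This is allowed because
$$1-\frac{j_1j_2-1}{\ell_1}\le1-\frac{j_1-1}{\ell_1}-\frac{j_2-1}{\ell_2}\le\Big(1-\frac{j_1-1}{\ell_1}\Big)\Big(1-\frac{j_2-1}{\ell_2}\Big).$$
\item If $\ell_1<j_1j_2<\ell_2$, use $(\ell_1,1)$. Here $j_2<\ell_2/2$, so $\ell_2\le(\ell_1-j_1+1)(\ell_2-j_2+1)$.
\item If $j_1j_2\ge\ell_2$, use $(\lfloor j_1j_2/\ell_2\rfloor,\ell_2)$. The first entry is at least $j_1-(\ell_2-j_2)$. So the new pair contributes at most $1+(\ell_1-j_1)+(\ell_2-j_2)$ to the second product, which is no more than the old pair did.
\end{itemize}
After finitely many steps, at most one index is partial. Let $(\ell,j)=(\ell_a,j_a)$ for that index, or for any index $a$ if none is partial. Let $d$ be the product of the remaining $j$'s. Then $d\ell\mid N$ and $dj\le|\supp h|\le n$, and
$$|\supp\widehat h|\ge\frac N{d\ell}(\ell-j+1)\ge\theta_N(n)N .$$
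\end{proof}

\end{document}
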